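# JAMMING AND A QUADRATIC THRESHOLD FOR THE HIT-AND-RUN CUTTING PLANE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized cutting plane method minimizes a linear function over a convex body in $\mathbb{R}^n$ by repeatedly cutting the body at the best of several random points. It converges geometrically when the points are uniform, but implementations take them from a short hit-and-run walk. We study how long this walk must be. The covariance of the search directions is assumed to be supplied, to depend only on the level of the last cut, and to match the covariance of the current body within a constant factor. We prove that short walks can bring the method to a halt. If each cut passes through the best point of a walk of at most $\mathrm{const}\cdot n^2/\ln n$ steps, the method stalls for $e^{\Omega(n)}$ cuts on explicit linear programs with $O(n)$ constraints. This occurs from a uniform initial point when the factor is a large enough constant, and from an unfavorable initial point even when the match is exact. Improving hit-and-run, which makes one step per cut, can need exponential time from a uniform initial point for every factor larger than one. Conversely, if the initial point is uniform and the first $\widetilde O(n^2)$ points of each walk are discarded, convergence is geometric on every convex body. For the version that cuts at the last point of the walk, and for every fixed factor larger than one, the two bounds on the walk length agree up to logarithms.

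**Key words.** convex optimization, randomized algorithms, hit-and-run, jamming, lower bounds

**AMS subject classifications.** 90C25, 90C05, 65K05, 60J05

## 1. Introduction.

Random walks offer one of the simplest approaches to the problem

$$\min c^\top x \quad\text{subject to}\quad x\in\mathcal X, \tag{1.1}$$

where $\mathcal X\subset\mathbb R^n$ is a convex body, $n\ge2$, and $\|c\|=1$. We write $f^*$ for the optimal value, $h\doteq\max_{\mathcal X}c^\top x-f^*$ for the range of the objective, and

$$\mathcal X(t)\doteq\{x\in\mathcal X: c^\top x\le t\}$$

for the *cap* at level $t$. One draws points in the current cap, lowers the level to the best value found, and repeats.

With one exactly uniform point per cut, this is the pure adaptive search of Patel, Smith, and Zabinsky [15]. With $L$ such points it is the randomized cutting plane (RCP) method of Dabbene, Shcherbakov, and Polyak [5], who showed that each cut multiplies the expected gap by at most $(L+1)^{-1/n}$.

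Uniform points are not available in practice, and they are replaced by the points of a hit-and-run walk [16]. Improving hit-and-run, due to Zabinsky et al. [18], makes a single step per cut. It needs only $O(n^{5/2})$ steps on a class of programs with ellipsoidal level sets, when the directions are matched to the ellipsoids. The experiments in [5] also use short walks, for instance 1,500 points per cut in dimension 1,000, and the analysis of the implemented method is left open there. In contrast, the polynomial bounds for general convex bodies in [1, 2, 8] let every walk run until it has mixed. From a warm start in an isotropic body, mixing takes $\widetilde O(n^2)$ steps [4, 12, 19].

Is mixing needed for optimization, or do shorter walks merely give shallower cuts? We show that in the worst case it is needed. Let $N$ be the number of steps per cut, and let $\kappa$ be the factor within which the covariance of the directions matches that of the cap (Assumption 1 below).

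(i) For cuts at the best point of the walk and $N\le\mathrm{const}\cdot n^2/\ln n$, the method can stall for $e^{\Omega(n)}$ cuts. This happens from a uniform initial point if $\kappa$ is a large enough constant (Theorem 4.2), and from a particular initial point if $\kappa=1$ (Theorem 4.3).

(ii) For every $\kappa>1$, improving hit-and-run from a uniform initial point can need $e^{\Omega(n)}$ steps to reach a fixed expected relative accuracy in a linear program (Theorem 4.2).

(iii) From a uniform initial point, a burn-in of $\widetilde O(\kappa n^2)$ steps per cut gives geometric convergence on every convex body (Theorem 5.2).

(iv) For cuts at the last point of the walk, a uniform initial point, and any fixed $\kappa>1$, the critical walk length is $n^2$ up to logarithmic factors (Corollary 5.3).

The main contribution is the lower bound. We know of no earlier superpolynomial lower bound for these methods on well-rounded convex programs. Jamming is a classical defect of deterministic feasible direction methods [17], and premature convergence is known for evolution strategies with step-size control [7]. Hit-and-run, however, has no step size, and it escapes from corners in polynomial time when left alone [14]. In our examples it is the cuts that hold the walk in a corner. The upper bound rests on the spectral gap estimate of Kook and Vempala [12]. What we add there is an analysis of the restart, which takes place on the boundary of a body determined by the starting point itself.

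Section 2 states the algorithm and the known results that we use. Section 3 studies random chords in a family of slowly tapering bodies, and section 4 deduces the jamming theorems. Section 5 treats long walks. Section 6 relates the results to the semidefinite implementation in [5] and lists what remains open.

## 2. The hit-and-run RCP algorithm.

Let $\Sigma(t)$ be the covariance matrix of the uniform distribution on $\mathcal X(t)$. To separate the effect of the walk length from that of ill conditioning, we make the following assumption.

*Assumption 1* ($\kappa$-isotropization). A matrix $Y(t)$ is supplied for each level $t$. It is a measurable function of $t$, and some positive multiple of it lies between $\Sigma(t)$ and $\kappa\Sigma(t)$.

Exact isotropization is the case $\kappa=1$. The near-isotropic position of [5] corresponds to $\kappa=3$.

ALGORITHM 1 (hit-and-run RCP).

Input: $z_0\in\operatorname{int}\mathcal X$, walk length $N\ge1$, burn-in $B\in\{0,\dots,N\}$
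Output: $z_k$

1. $k\Leftarrow0$, $f_0\Leftarrow c^\top z_0$;
2. $x^{(0)}\Leftarrow z_k$;
3. for $j=1,\dots,N$, draw a centered Gaussian direction with covariance $Y(f_k)$, and draw $x^{(j)}$ uniformly on the chord of $\mathcal X(f_k)$ through $x^{(j-1)}$ in this direction;
4. $z_{k+1}\Leftarrow$ the best of $x^{(B)},\dots,x^{(N)}$, $f_{k+1}\Leftarrow c^\top z_{k+1}$;
5. $k\Leftarrow k+1$; goto 2.

Each step costs one call to a boundary oracle. The choice $B=0$ uses all generated points, as suggested in [5, Remark 4]. The choice $B=N$ treats the end of the walk as one approximately uniform sample. The choice $B=N=1$ is improving hit-and-run.

The lower bounds allow more freedom in line 4. Once $f_{k+1}$ has been computed, $z_{k+1}$ may be replaced by any point of $\mathcal X(f_{k+1})\cap\operatorname{int}\mathcal X$ in the convex hull of $x^{(B)}$ and the chords of steps $B+1,\dots,N$. The choice may depend on the whole history. We call such a restart *admissible*.

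Throughout, $C$ denotes a positive absolute constant that may change from line to line. We use three known results.

PROPOSITION 2.1 (Kannan, Lovász, and Simonovits [9]). *Let $\mathcal K\subset\mathbb R^n$ be a convex body with center of gravity $o$ and covariance $\Sigma$, and let $\mathcal E=\{x:x^\top\Sigma^{-1}x\le1\}$. Then $o+\mathcal E\subseteq\mathcal K\subseteq o+(n+1)\mathcal E$.*

PROPOSITION 2.2 (Kook and Vempala [12]; Klartag [10]). *If $\mathcal K$ contains a unit ball, hit-and-run on $\mathcal K$ with uniform directions has spectral gap at least $1/(Cn^2C_{\rm P})$, where $C_{\rm P}$ is the Poincaré constant of the uniform distribution on $\mathcal K$. Moreover, $C_{\rm P}\le C\|\Sigma\|\ln n$.*

Under Assumption 1, a linear map makes the directions uniform and puts the covariance of the cap between $I$ and $\kappa I$. By Propositions 2.1 and 2.2, the walk in line 3 therefore has spectral gap at least

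$$\nu\doteq\frac1{C\kappa n^2\ln n}. \tag{2.1}$$

Its transition operator is an average of orthogonal projections in $L^2$. It is thus positive semidefinite, and it has norm at most $1-\nu$ on functions of mean zero.

PROPOSITION 2.3 (Davis [6]; Burkholder [3]). *Let $M_0=0,M_1,\dots,M_J$ be a martingale, and let $S=(\sum_j(M_j-M_{j-1})^2)^{1/2}$. Then*

$$C^{-1}\mathbb E S\le\mathbb E\max_j|M_j|\le C\,\mathbb ES,\qquad \mathbb P\{S>\ell\}\le\frac{3\,\mathbb E|M_J|}{\ell}\quad(\ell>0).$$

## 3. Statistical properties of random chords in a tapering body.

Write $n=m+2$ and $x=(u,w,y)\in\mathbb R^m\times\mathbb R\times\mathbb R$, and let $c^\top x=y$. In this section $Y\equiv I$, and the convex body has the form

$$\mathcal X=\{(u,w,y):\ \|u\|_\infty\le\varphi(w,y),\ y\le1\}. \tag{3.1}$$

Here $\varphi$ is concave and $\mu$-Lipschitz on $\mathbb R^2$, with $\mu\ge1/m$, and $\varphi\le2/m$ on $\mathcal X$.

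The idea is as follows. When $\mu$ is of order $1/n$, the side walls of $\mathcal X$ are almost parallel to the $(w,y)$-plane. They push the projection of the walk on this plane by only about $1/n$ of its path length. Each cut, on the other hand, lowers the level by at least about $1/\sqrt N$ of that length. For $N\ll n^2$ the walls are too weak to steer the iterates.

The difficulty is that the walk may be far from equilibrium, so that the chord lengths have unknown scale and heavy tails. All our estimates will therefore hold at every interior point.

Define $\psi(s)\doteq s\sqrt{\ln(em/s)}$. Both $\psi(s)$ and $\psi(s)^2/s$ increase on $[1,m]$. Fix a parameter $r\in[4,m/3]$, and set

$$\omega\doteq\mu\left(\sqrt{N\ln m}+\psi(r)\right),\qquad \rho\doteq\begin{cases}1,&B\le1,\\ r,&B\ge2.\end{cases}$$

We assume throughout the section that

$$\rho\,\omega\le c_0, \tag{3.2}$$

where $c_0\le1/100$ is a sufficiently small absolute constant.

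Fix $x\in\operatorname{int}\mathcal X$ and a level $t\in[y,1)$, and call $d\doteq t-y$ the *depth* of $x$. Write the random direction as $(v,g)$, with $v\in\mathbb R^m$ and $g=(g_1,g_2)$, oriented so that $g_2\le0$. Then $v$, $g_1$, and $g_2$ are independent, and $v$ and $g_1$ are standard Gaussian.

Let $[-a,b]$ be the set of $\lambda$ for which $x+\lambda(v,g)$ satisfies the constraint $\|u\|_\infty\le\varphi(w,y)$. The chord of $\mathcal X(t)$ corresponds to $\lambda\in[-\min\{a,d/|g_2|\},\,b]$. Let $b_0$ be the value of $b$ when $g$ is replaced by zero, and put

$$F(\beta)\doteq\mathbb P\{b_0\ge\beta\},\qquad s(\beta)\doteq1-\ln F(\beta).$$

The first lemma says that $a$ and $b$ are each nearly independent of $g$, even far in their tails. It is a relative-error version, for boxes, of Nazarov's bound on the Gaussian surface area of a polytope; see [11].

LEMMA 3.1. *There is $\beta^*\in(0,2/m)$ with $s(\beta^*)=r$. For $0<\beta\le\beta^*$ and $\|g\|\le\sqrt r$,*

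$$\left|\ln\frac{\mathbb P\{b\ge\beta\mid g\}}{F(\beta)}\right|\le20\mu\|g\|\,\psi(s(\beta))\le\|g\|, \tag{3.3}$$

*and the same holds with $a$ in place of $b$.*

*Proof.* Let $\bar\Phi$ and $\phi$ be the standard Gaussian tail function and density, and abbreviate $\varphi=\varphi(w,y)$. For $0<\beta\le\varphi$ and $|\eta|\le1/4$, define

$$G(\eta)\doteq\mathbb P\{\|u+\beta v\|_\infty\le\varphi+\beta\eta\}=\prod_{i=1}^m(1-q_i),$$

where

$$q_i=\bar\Phi\Big(\frac{\varphi-u_i}\beta+\eta\Big)+\bar\Phi\Big(\frac{\varphi+u_i}\beta+\eta\Big).$$

We have $F(\beta)=G(0)$. Hence $s$ is continuous and strictly increasing, with $s(0+)=1$. At $\beta=\varphi$, each factor of $G(0)$ is the Gaussian measure of an interval of length 2, so $s(\varphi)>m/3$. This gives $\beta^*\in(0,\varphi)$.

Fix $\beta\le\beta^*$, and put $s_0=s(\beta)$ and $A=\sqrt{2\ln(m/s_0)}$. Each $1-q_i$ is the measure of an interval that contains a subinterval of $[-7/4,7/4]$ of length $3/2$. Thus $1-q_i\ge1/3$. For all real $p$,

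$$\phi(p)\le(1+A)\bar\Phi(p)+s_0/m.$$

Indeed, for $p\le A$ this follows from the Mills ratio bound $\phi(p)\le(1+\max\{p,0\})\bar\Phi(p)$, and for $p>A$ from $\phi(p)\le e^{-A^2/2}$. Since $q_i\le-\ln(1-q_i)$, the function $H=1-\ln G$ satisfies

$$|H'(\eta)|\le3(1+A)H(\eta)+6s_0,\qquad H(0)=s_0.$$

Note that $1+A\le2\sqrt{\ln(em/s_0)}$. For $|\eta|\le\mu\sqrt r$ this gives

$$(1+A)|\eta|\le2\mu\sqrt{r\ln(em)}\le2\mu\psi(r)\le2c_0.$$

In particular, $|\eta|\le1/4$. Grönwall's inequality now yields

$$|H(\eta)-s_0|\le9(1+A)s_0|\eta|e^{6c_0}\le20\,\psi(s_0)|\eta|.$$

By convexity, $b\ge\beta$ if and only if $x+\beta(v,g)$ satisfies the constraint. Hence $\mathbb P\{b\ge\beta\mid g\}=G(\eta)$ with $\eta=(\varphi((w,y)+\beta g)-\varphi)/\beta$, and $|\eta|\le\mu\|g\|$. This proves the first inequality in (3.3), and the second follows from (3.2). For $a$, replace $(v,g)$ by $(-v,-g)$. $\square$

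We now remove the extreme tails. A *truncated step* stays at $x$ if $\|g\|>\sqrt r$. Otherwise it is an ordinary step with $a$ and $b$ replaced by $\bar a=\min\{a,\beta^*\}$ and $\bar b=\min\{b,\beta^*\}$. By (3.3), an ordinary and a truncated step can be coupled so that their chords and outcomes differ with probability at most

$$e^{-r/2}+2e^{1-r+\sqrt r}\le7e^{-r/2}. \tag{3.4}$$

Both steps end in $\operatorname{int}\mathcal X$ almost surely.

Let $\Delta w$ and $\Delta d$ be the increments of $w$ and of the depth in a truncated step. Define

$$\xi\doteq\min\{b_0,\beta^*\},\qquad \chi\doteq\mathbf 1_{\{\|g\|\le\sqrt r\}}|g_1|\max\{\bar a,\bar b\},\qquad \delta\doteq\mu\,\mathbb E\big[\xi\,\psi(s(\xi))\big].$$

Along the truncated chord, $w$ differs from its value at $x$ by at most $\chi$. Also,

$$\xi\le2/m,\qquad 1\le s(\xi)\le r,\qquad \mathbb P\{s(\xi)\ge p\}\le e^{1-p}\ \text{ for all }p. \tag{3.5}$$

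For $\ell>0$, let $\tau_\ell(p)\doteq\min\{1,p^2/\ell^2\}$.

LEMMA 3.2. *A truncated step satisfies*

$$|\mathbb E\,\Delta w|\le C\delta,\qquad \mathbb E\,\Delta d\ge-C\delta, \tag{3.6}$$

*and, for all $\ell>0$,*

$$\mathbb E\tau_\ell(\chi)\le C\,\mathbb E\tau_\ell(\xi),\qquad \mathbb E\tau_\ell(\xi)\le C\,\mathbb E\tau_\ell(\Delta d). \tag{3.7}$$

*Proof.* We have $\Delta w=\lambda g_1$ and $\Delta d=\lambda|g_2|$. For $\|g\|\le\sqrt r$,

$$2\,\mathbb E[\lambda\mid g]=\int_0^{\beta^*}\mathbb P\{b\ge\beta\mid g\}\,\mathrm d\beta-\int_0^{\min\{\beta^*,\,d/|g_2|\}}\mathbb P\{a\ge\beta\mid g\}\,\mathrm d\beta.$$

Replace both integrands by $F(\beta)$. By (3.3), the error is at most

$$40\mu\|g\|e^{\|g\|}\int_0^{\beta^*}\psi(s(\beta))F(\beta)\,\mathrm d\beta=40\mu\|g\|e^{\|g\|}\,\mathbb E\int_0^\xi\psi(s(\beta))\,\mathrm d\beta\le40\|g\|e^{\|g\|}\delta.$$

After the replacement, the expression is nonnegative and does not depend on $g_1$. Multiplying by $g_1$ or by $|g_2|$ and integrating over $\|g\|\le\sqrt r$ proves (3.6).

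Since $\tau_\ell$ is nondecreasing on $[0,\infty)$, (3.3) also shows that $\mathbb E[\tau_\ell(\bar a)\mid g]$ and $\mathbb E[\tau_\ell(\bar b)\mid g]$ are within a factor $e^{\|g\|}$ of $\mathbb E\tau_\ell(\xi)$ when $\|g\|\le\sqrt r$. The first inequality in (3.7) follows from

$$\tau_\ell(\chi)\le(1+g_1^2)\big(\tau_\ell(\bar a)+\tau_\ell(\bar b)\big).$$

For the second, restrict to the event $\{|g_2|\ge1,\ \|g\|\le2\}$. There $\lambda$ is uniform on an interval of length at least $\bar b$. Given the direction, we thus have $|\Delta d|\ge\bar b/4$ with probability at least $1/2$, and $\tau_\ell(\bar b/4)\ge\tau_\ell(\bar b)/16$. $\square$

To pass from one step to a whole walk we use a standard type of comparison for adapted sequences; cf. [13]. We write $\mathbb E_j$ for expectation given everything before step $j$.

LEMMA 3.3. *Let $U=(U_j)$ and $V=(V_j)$ be finite adapted sequences such that $\mathbb E_j\tau_\ell(U_j)\le K\,\mathbb E_j\tau_\ell(V_j)$ for all $j$ and $\ell$. Then their Euclidean norms satisfy*

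$$\mathbb E\tau_\ell(\|U\|)\le(2K+1)\,\mathbb E\tau_\ell(\|V\|),\qquad \mathbb E\|U\|\le(2K+1)\,\mathbb E\|V\|.$$

*Proof.* Let $j^*$ be the first index with $\sum_{j\le j^*}V_j^2\ge\ell^2$, or the last index if there is none. Then

$$\tau_\ell(\|U\|)\le\mathbf 1_{\{\|V\|\ge\ell\}}+\sum_{j\le j^*}\tau_\ell(U_j),\qquad \sum_{j\le j^*}\tau_\ell(V_j)\le2\tau_\ell(\|V\|).$$

The event $\{j\le j^*\}$ is determined before step $j$, so taking expectations gives the first claim. The second follows by integration, since $\int_0^\infty\tau_\ell(p)\,\mathrm d\ell=2|p|$. $\square$

The key theorem bounds the sideways motion in one iteration by the descent.

THEOREM 3.4. *Assume* (3.1) *and* (3.2). *Perform one iteration of Algorithm* 1 *with truncated steps, from $z\in\operatorname{int}\mathcal X$ and a level $t\in[c^\top z,1)$. Let $t'$ be the new level, and let $z'$ be a restart point that is admissible for the truncated chords. Then*

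$$\mathbb E[w(z')-w(z)]\le\gamma\,\mathbb E[t-t']+Cme^{-r}. \tag{3.8}$$

*Here $\gamma=C_1$ is an absolute constant. If $B=N$, one may take $\gamma=C_1\rho\omega$.*

*Proof.* Index the quantities of step $j$ by $j$, and let $w_j$ and $d_j$ be the $w$-coordinate and the depth of $x^{(j)}$. Put

$$D\doteq t-t'=\max_{B\le j\le N}d_j.$$

For the blocks $J_1=\{1,\dots,B\}$ and $J_2=\{B+1,\dots,N\}$, define

$$Q_i\doteq\mathbb E\Big(\sum_{j\in J_i}\xi_j^2\Big)^{1/2},\qquad R_i\doteq\mathbb E\sum_{j\in J_i}\delta_j,\qquad S_i\doteq\Big(\sum_{j\in J_i}(\Delta d_j)^2\Big)^{1/2}.$$

Since $\mu\ge1/m$, (3.2) gives $\sqrt N\le c_0m$. Hence $\sum_j\xi_j^2\le1$.

*Step 1: the push of the walls.* Let $\zeta_j=s_j(\xi_j)$ and $\Theta=2\psi(r)^2/r$. Since $\zeta_j\le r$, we have $\psi(\zeta_j)^2/\Theta\le\zeta_j/2$. By (3.5) and $e^p\le1+pe^p$,

$$\mathbb E_je^{\psi(\zeta_j)^2/\Theta}\le1+\frac{\ln(em)}\Theta\,\mathbb E_j\big[\zeta_j^2e^{\zeta_j/2}\big]\le\exp\frac{C\ln m}\Theta .$$

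By Markov's inequality, $\sum_j\psi(\zeta_j)^2\le CN\ln m+2\psi(r)^2$ outside an event of probability at most $e^{-r}$. On that event the sum is still at most $N\psi(r)^2$. Applying the Cauchy–Schwarz inequality to the sum in $R_i=\mu\,\mathbb E\sum_{J_i}\xi_j\psi(\zeta_j)$, we obtain

$$R_i\le C\omega Q_i+me^{-r},\qquad i=1,2. \tag{3.9}$$

*Step 2: decomposition of the depth.* Write the block $J_i$ as $\{p+1,\dots,q\}$. Let $A_j=\mathbb E_j\Delta d_j$, and consider the martingale

$$M_j=d_j-d_p-\sum_{l=p+1}^jA_l.$$

By (3.6), $|A_j|\le A_j+C\delta_j$. As depths are nonnegative, it follows that

$$\mathbb E\sum_{J_i}|A_j|\le\mathbb Ed_q-\mathbb Ed_p+CR_i,\qquad \mathbb E|M_q|\le2\,\mathbb Ed_q+CR_i. \tag{3.10}$$

In both blocks $d_q\le D$. Moreover, $S_i$ is at most the square function of $M$ plus $\sum_{J_i}|A_j|$.

*Step 3: the second block.* Here $|d_j-d_B|\le D$, so (3.10) gives $\mathbb E\max_j|M_j|\le2\mathbb ED+CR_2$. By (3.7), Lemma 3.3, and Proposition 2.3,

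$$Q_2\le C\,\mathbb ES_2\le C(\mathbb ED+R_2).$$

Insert (3.9). For small $c_0$, the term $C\omega Q_2$ can be absorbed in the left-hand side, which gives

$$Q_2\le C(\mathbb ED+me^{-r}). \tag{3.11}$$

*Step 4: the first block.* Put $W=\mathbb ED+R_1$. If $B=0$, then $Q_1=0$. If $B=1$, then $Q_1\le C\,\mathbb E|\Delta d_1|\le CW$ by Lemma 3.3 and (3.10).

For general $B$, (3.10), Proposition 2.3, and Markov's inequality give $\mathbb P\{S_1>\ell\}\le CW/\ell$ for all $\ell>0$. Hence

$$\mathbb E\tau_\ell(S_1)=\frac2{\ell^2}\int_0^\ell p\,\mathbb P\{S_1>p\}\,\mathrm dp\le\frac{CW}\ell.$$

By Lemma 3.3, $(\sum_{J_1}\xi_j^2)^{1/2}$ exceeds $\ell$ with probability at most $CW/\ell$. This variable is at most one, so integration over $\ell\in[e^{-r},1]$ gives $Q_1\le CrW+e^{-r}$.

In all cases, $Q_1\le C\rho W+e^{-r}$. Inserting (3.9) and absorbing by (3.2), we get

$$Q_1\le C\rho\,(\mathbb ED+me^{-r}). \tag{3.12}$$

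*Step 5: the sideways motion.* From (3.9), (3.11), and (3.12),

$$R_1+R_2\le C\rho\omega\,\mathbb ED+Cme^{-r}. \tag{3.13}$$

Admissibility implies

$$w(z')-w(z)\le(w_B-w_0)+\max_{B\le j\le N}(w_j-w_B)+\max_{j\in J_2}\chi_j .$$

By (3.6), the first term has expectation at most $CR_1$. If $B=N$, the other terms are absent, and (3.13) proves the claim.

In general, split $w_j-w_B$ into a martingale and a drift, and recall that $|\Delta w_j|\le\chi_j$. By Proposition 2.3, (3.6), (3.7), and Lemma 3.3, the last two terms have total expectation at most

$$C\,\mathbb E\Big(\sum_{J_2}\chi_j^2\Big)^{1/2}+CR_2\le C(Q_2+R_2).$$

Together with (3.11) and (3.13), this proves (3.8). $\square$

## 4. Jamming of short walks.

Set $\theta_0\doteq\max\{2C_1,1\}$. Given a constant $c_1>0$, we consider two regimes, each with its own time horizon $T$:

$$B\le1,\qquad N\le\frac{c_1n^2}{\ln n},\qquad T=e^{c_1n}; \tag{4.1}$$

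$$B\text{ arbitrary},\qquad N\le\frac{c_1n^2}{\ln^3n},\qquad T=\exp\frac{c_1n}{\sqrt{(N+n)\ln n}}. \tag{4.2}$$

Below, $o(1)$ refers to $n\to\infty$ with $\theta$ fixed, uniformly in everything else.

LEMMA 4.1. *For every $\theta>0$, the following holds for all sufficiently small $c_1>0$. Let $\mathcal X$ have the form* (3.1) *with $\mu=8(1+\theta)/m$, and let $Y\equiv I$. Assume* (4.1) *or* (4.2), *and assume that $\theta\ge\theta_0$ or $B=N$. Then Algorithm* 1 *with admissible restarts can be coupled with its truncated version so that they agree for $\lfloor T\rfloor$ iterations with probability $1-o(1)$. The truncated version satisfies*

$$\mathbb E\,w(z_k)\le\mathbb E\,w(z_0)+\frac\theta2\,\mathbb E[f_0-f_k]+o(1),\qquad k\le T. \tag{4.3}$$

*Proof.* Let $\varepsilon>0$ be small, and let $c_1\le\varepsilon^2/1600$. In regime (4.1), take $r=\varepsilon n$. Then

$$\rho\omega\le\mu n\big(\sqrt{c_1}+\varepsilon\sqrt{\ln(e/\varepsilon)}\big).$$

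In regime (4.2), take $r=\varepsilon n/\sqrt{(N+n)\ln n}$. Then, for large $n$,

$$\rho\omega\le\mu r\big(\sqrt{N\ln n}+r\sqrt{\ln(en)}\big)\le\mu n(\varepsilon+\varepsilon^2).$$

Choose $\varepsilon=\varepsilon(\theta)$ so small that $\rho\omega\le\min\{c_0,\theta/(2C_1)\}$ in both cases. For large $n$ we have $20\ln n\le r\le m/3$ and $T\le e^{r/4}$. Thus Theorem 3.4 applies with $\gamma\le\theta/2$. Summing (3.8) over the iterations gives (4.3), because $Tme^{-r}=o(1)$. By (3.4), the coupling fails with probability at most $7TNe^{-r/2}=o(1)$. $\square$

Our first example is a sheared cone, described by $4m+1$ linear inequalities:

$$\mathcal X_\theta\doteq\Big\{(u,w,y):\ \frac m{\sqrt3}\|u\|_\infty+\sqrt2\,|w+\theta y|\le y\le1\Big\}.$$

For the objective $y$ we have $f^*=0$ and $h=1$. All caps of $\mathcal X_\theta$ are homothetic, so cutting never spoils the conditioning.

THEOREM 4.2 (jamming from a uniform start). *For every $\theta>0$ there is $c_1>0$ such that the following holds for all large $n$. On $\mathcal X_\theta$, the choice $Y\equiv I$ satisfies Assumption* 1 *with $\kappa=(1+\theta)^4$. Run Algorithm* 1 *with this choice and any admissible restarts, from a uniform point or from the center of gravity. Assume* (4.1) *or* (4.2), *and assume that $\theta\ge\theta_0$ or $B=N$. Then*

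$$\mathbb E[f_k-f^*]\ge\frac\theta{\theta+3}\,h\qquad\text{for all }k\le T.$$

*Proof.* Consider first a uniform point of $\mathcal X_0$. The variable $y$ has density $ny^{n-1}$ on $[0,1]$. The variable $p=\sqrt2|w|/y$ is independent of $y$ and has density $(m+1)(1-p)^m$ on $[0,1]$. Given $y$ and $w$, each $u_i$ is uniform on a symmetric interval of half-length $\sqrt3\,y(1-p)/m$. Hence every coordinate has variance $(1+o(1))/n^2$. The covariance matrix is diagonal by symmetry.

The body $\mathcal X_\theta$ is the image of $\mathcal X_0$ under a shear with extreme singular values $\sigma$ and $1/\sigma$, where $\sigma=(\theta+\sqrt{\theta^2+4})/2<1+\theta$. Its covariance matrix, and that of each cap, has condition number at most $(1+o(1))\sigma^4$. This proves the first claim.

The body has the form (3.1) with $\varphi=\sqrt3\,(y-\sqrt2|w+\theta y|)/m$, and Lemma 4.1 applies. For either choice of $z_0$,

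$$\mathbb Ef_0=\frac n{n+1},\qquad \mathbb E\,w(z_0)=-\theta\,\mathbb Ef_0.$$

Every feasible point satisfies $w\ge-(\theta+1)y$, so $w(z_k)\ge-(\theta+1)f_k$. For the truncated algorithm, (4.3) therefore gives

$$-(\theta+1)\mathbb Ef_k\le-\frac\theta2\,\mathbb Ef_0-\frac\theta2\,\mathbb Ef_k+o(1).$$

That is, $\mathbb Ef_k\ge\theta/(\theta+2)-o(1)$. Since $0\le f_k\le1$, the coupling transfers this bound to the original algorithm. $\square$

*Remark 1* (improving hit-and-run). The case $B=N=1$ falls under (4.1) and allows every $\theta>0$. Thus improving hit-and-run needs exponentially many steps on linear programs whose caps, after scaling, are all arbitrarily close to isotropic. The polynomial bound of [18] does not extend from ellipsoids to well-rounded polytopes.

The second example shows that exact isotropization does not remove the trap.

THEOREM 4.3 (jamming under exact isotropization). *There is an absolute constant $c_1>0$ such that, for all large $n$, there are a linear program with $6m+1$ inequalities and an interior point $z_0$ with the following property. Run Algorithm* 1 *from $z_0$ with $Y(t)=\Sigma(t)$ and any admissible restarts. Under* (4.1) *or* (4.2),

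$$\mathbb P\Big\{f_k-f^*\ge\frac78\,h\ \text{ for all }k\le T\Big\}\ge0.99.$$

*Proof.* Put $\theta=\theta_0$. By the previous proof, there are $a_n\to\sqrt3$ and $b_n\to\sqrt2$ such that the body $\mathcal C$ of the form (3.1) with

$$\varphi_0=\frac{a_n}m\,(y-b_n|w|)$$

has a scalar covariance matrix. Define

$$\varphi_1=\frac8m\Big(w+\frac12-\theta(1-y)\Big),$$

and let $\mathcal X$ be given by (3.1) with $\varphi=\min\{\varphi_0,\varphi_1\}$. It contains $(0,0,1)$ and $(0,0,1-1/(2\theta))$, so $h\ge1/(2\theta)$. Take

$$z_0=\Big(0,\ -\frac12+2\theta\iota,\ 1-\iota\Big),\qquad \iota=10^{-4}/\theta,$$

which is an interior point. Let $k=\lfloor T\rfloor$.

First run the truncated algorithm with $Y\equiv I$. Since $\varphi_1\ge0$ on $\mathcal X$, we have $w(z_k)+1/2\ge\theta(1-f_k)$. By (4.3),

$$\theta\,\mathbb E[1-f_k]\le2\theta\iota+\frac\theta2\,\mathbb E[1-f_k]+o(1).$$

Hence $\mathbb E[1-f_k]\le4\iota+o(1)$. Put $\bar t=1-1/(16\theta)$. Markov's inequality and Lemma 4.1 show that the untruncated algorithm with $Y\equiv I$ satisfies

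$$\mathbb P\{f_k<\bar t\}\le0.0064+o(1). \tag{4.4}$$

Now let $t\ge\bar t$. If $|w|\le1/8$ and $1-1/(8\theta)\le y\le1$, then $\varphi_1\ge2/m\ge\varphi_0$, so $\mathcal X$ and $\mathcal C$ coincide in this region. By the densities in the previous proof, the region contains all but an exponentially small fraction of $\mathcal C(t)$. The cap $\mathcal C(t)$ has bounded diameter and scalar covariance of order $n^{-2}$. Therefore a multiple of $\Sigma(t)$ is exponentially close to $I$ in Frobenius norm.

By Pinsker's inequality, the laws of the random line under $Y=\Sigma(t)$ and under $Y=I$ are then within total variation $e^{-c_2n}$ for large $n$, where $c_2>0$ is absolute. Take $c_1\le c_2/2$. The two algorithms can be coupled to agree up to iteration $k$, or until the level falls below $\bar t$, except with probability $TNe^{-c_2n}=o(1)$. So (4.4) also holds under exact isotropization. Finally, the levels are nonincreasing, and $f_k\ge\bar t$ implies $f_k-f^*=h-(1-f_k)\ge7h/8$. $\square$

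## 5. Probabilistic analysis of long walks.

We return to an arbitrary convex body under Assumption 1, with the restart at the best point as in line 4 of Algorithm 1.

### 5.1. Single step analysis.

Given the new level, the starting point lies on the top facet of the new cap. Its distribution is singular, so (2.1) cannot be applied directly. The next lemma shows that one step repairs this at a polynomial price in warmness.

LEMMA 5.1 (restart at the cut). *Let $\mathcal K$ be a cap of $\mathcal X$, let $z\in\mathcal K$ be random with density at most $L/\mathrm{vol}(\mathcal K)$, and let $t=c^\top z$. Let $x$ be the result of $B$ hit-and-run steps in $\mathcal X(t)$ from $z$. If $0<\eta<1$ and*

$$B\ge C\nu^{-1}\ln(\kappa nL/\eta),$$

*then the law of $(t,x)$ is within total variation $\eta$ of the law of $(t,x')$, where $x'$ is uniform on $\mathcal X(t)$ given $t$.*

*Proof.* Let $o$ and $\mathcal E$ be as in Proposition 2.1 for $\mathcal K$, and let $\mathcal E'$ be the corresponding ellipsoid for $\mathcal X(t)$. Let $h_0$ be the range of $c^\top x$ on $\mathcal K$, and let $p$ be the density of $t$. Scale $Y=Y(t)$ so that $\Sigma(t)\preceq Y\preceq\kappa\Sigma(t)$. Write the first direction as $v=Y^{1/2}g$ with $g$ standard Gaussian, and let $g_1$ be the component of $g$ along $Y^{1/2}c$.

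Put $\iota=\eta/(8Ln)$, and discard the three events

$$p(t)<\frac\eta{4h_0},\qquad z\notin o+(1-\iota)(\mathcal K-o),\qquad |g_1|<\iota\|g\|.$$

Their probabilities are at most $\eta/4$, $Ln\iota$, and $n\iota$. The total is at most $\eta/2$.

Outside these events, $z+\iota\mathcal E\subseteq\mathcal K$. By Proposition 2.1, the standard deviation of $c^\top x$ on a convex body is at least its range divided by $2(n+1)$. Apply this first to $\mathcal K$, and then to $\mathcal X(t)$, which contains the lower half of $z+\iota\mathcal E$. We obtain

$$|c^\top v|\ge\sqrt{c^\top\Sigma(t)c}\;|g_1|\ge\frac{\iota h_0}{4(n+1)^2}\,\iota\|g\|.$$

A translate of $\mathcal E'$ lies in $\mathcal K$, so $\mathcal E'\subseteq(n+1)\mathcal E$, and hence $v\in(n+1)\sqrt\kappa\,\|g\|\,\mathcal E$. The range $H$ of the objective on the first chord therefore satisfies

$$H\ge\frac{\iota^3h_0}{4\sqrt\kappa\,(n+1)^3}.$$

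Condition on $t$ and $v$. The point $z$ has density at most $L/(p(t)\mathrm{vol}(\mathcal K))$ on the hyperplane $c^\top x=t$. The map $(z,\lambda)\mapsto z+\lambda v$ is injective with Jacobian $|c^\top v|$, and $\lambda$ is uniform on an interval of length $H/|c^\top v|$. So the retained part of the law of the first point has density at most

$$\frac{4Lh_0}{\eta H\,\mathrm{vol}(\mathcal K)}\le\frac{M}{\mathrm{vol}(\mathcal X(t))},\qquad M\doteq\frac{16L\sqrt\kappa\,(n+1)^3}{\eta\,\iota^3}.$$

The last bound survives averaging over $v$. Relative to the uniform law on $\mathcal X(t)$, the retained measure has mass at most one and density at most $M$, so this density has $L^2$ norm at most $\sqrt M$. After $B-1$ further steps, the measure is within $\sqrt M(1-\nu)^{B-1}\le\eta/2$ of a multiple of the uniform law. Adding the discarded mass proves the lemma. $\square$

### 5.2. Overall analysis.

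THEOREM 5.2 (geometric convergence). *Let Assumption* 1 *hold, and let $z_0$ be uniform on $\mathcal X$. Given $k\ge1$ and $\epsilon\in(0,1)$, suppose that*

$$N\ge B\ge C\kappa\,n^2\ln n\,\ln\frac{\kappa nNk}\epsilon .$$

*Put $\Lambda\doteq\max\{2,\nu(N-B)\}$. Then, with probability at least $1-\epsilon$,*

$$f_k-f^*\le\frac{2h}\epsilon\,\Lambda^{-k/n}.$$

*Proof.* Define an ideal algorithm in which, at each iteration, $x^{(B)}$ is replaced by a fresh uniform point of the current cap. Given the level, each of $x^{(B)},\dots,x^{(N)}$ is then uniform. The best of them has density at most $N+1$ times the uniform density.

In the actual algorithm, the pairs consisting of the level and the point $x^{(B)}$ form a Markov chain. Apply Lemma 5.1 with $L=N+1$ and $\eta=\epsilon/(2k)$, conditionally on the old level. It shows that one transition of this chain carries the ideal law of a pair to within $\eta$ of the ideal law of the next pair. Applied to $z_0$, it also shows that the laws of the initial pairs are within $\eta$. Markov transitions do not increase total variation, so the actual and ideal laws of $f_k$ are within $\epsilon/2$.

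Consider one ideal iteration, from level $f$ to level $f'$, and let $q=\mathrm{vol}(\mathcal X(f'))/\mathrm{vol}(\mathcal X(f))$. Contracting $\mathcal X(f)$ toward a minimizer shows that

$$\frac{f'-f^*}{f-f^*}\le q^{1/n}.$$

For $p\in(0,1)$, the event $q>p$ means that $x^{(B)},\dots,x^{(N)}$ all lie in the upper part $\mathcal A$ of the cap that has relative volume $1-p$. In particular, its probability is at most $1-p$. Let $P$ be the transition operator of the walk. For $G\in L^2$ supported on $\mathcal A$, the Cauchy–Schwarz inequality gives

$$0\le\langle G,PG\rangle\le(1-\nu)\|G\|^2+\nu\langle G,1\rangle^2\le(1-\nu p)\|G\|^2.$$

Hence also $\mathbb P\{q>p\}\le(1-\nu p)^{N-B}$. Integrating the two tail bounds gives $\mathbb Eq\le1/\Lambda$.

By Jensen's inequality and iteration, the ideal algorithm satisfies $\mathbb E[f_k-f^*]\le h\Lambda^{-k/n}$. Markov's inequality at probability level $\epsilon/2$ completes the proof. $\square$

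Thus relative accuracy $\alpha$ is reached after $\lceil n\log_2(2/(\alpha\epsilon))\rceil$ cuts, using $\widetilde O(\kappa n^3\ln(1/\alpha))$ calls to the boundary oracle. This count excludes the cost of supplying $Y$. Longer walks recover the logarithmic speedup of [5], with $\nu(N-B)$ in the role of the number of independent samples.

Combining Theorems 4.2 and 5.2 locates the transition.

COROLLARY 5.3 (quadratic threshold). *Fix $\kappa>1$ and $a>0$. Consider Algorithm* 1 *with $B=N=\lceil n^a\rceil$ and a uniform initial point.*

(i) *Let $a>2$, and fix $\alpha,\epsilon\in(0,1)$. For all large $n$, on every convex body and for every $\kappa$-isotropization, $\lceil n\log_2(2/(\alpha\epsilon))\rceil$ cuts give $f_k-f^*\le\alpha h$ with probability at least $1-\epsilon$.*

(ii) *Let $a<2$, and fix $0<b<\min\{1-a/2,\,1/2\}$. For all large $n$, there are a linear program with $O(n)$ constraints and a $\kappa$-isotropization such that $\mathbb E[f_k-f^*]\ge\alpha_0h$ for all $k\le\exp(n^b)$. Here $\alpha_0>0$ depends only on $\kappa$.*

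*Moreover, the conclusion of* (i) *holds already for $B=N=\lceil n^2\ln^3n\rceil$. For $B=N\le n^2/\ln^4n$, the lower bound in* (ii) *holds for a superpolynomial number of cuts.*

*Proof.* The positive statements follow from Theorem 5.2, since $\Lambda\ge2$. The negative ones follow from Theorem 4.2 in regime (4.2), with $\theta=\kappa^{1/4}-1$ and $\alpha_0=\theta/(\theta+3)$. $\square$

## 6. Application to linear matrix inequalities.

A polytope is the feasible set of a diagonal linear matrix inequality $F(x)\preceq0$. Our examples therefore belong to the class of semidefinite programs treated in [5, section 7]. Three safeguards are proposed there: initialization, averaging, and isotropization.

(a) *Initialization.* The initial point in [5] minimizes the largest eigenvalue of $F(x)$. In the example of Theorem 4.3, divide each inequality by its slack at $z_0$, so that $F(z_0)=-I$. The polytope is bounded, so every other point has some slack smaller than one. Hence this initialization returns exactly the unfavorable point $z_0$.

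(b) *Averaging.* The next walk in [5] starts at the mean of the chord endpoints that survive the cut. For $B=0$ this restart is admissible whenever it gives an interior point, so Theorems 4.2 and 4.3 cover it.

(c) *Isotropization.* Theorem 4.3 gives the algorithm the exact covariance of every cap, which is the matrix that the isotropization step tries to estimate.

With cuts at the best point, these three devices together therefore do not make the method polynomial when $N\le c_1n^2/\ln n$. The result is asymptotic, its constants are not optimized, and it does not conflict with the experiments in [5].

Several questions are not settled here. Our matrices $Y$ depend only on the level, so neither bound covers matrices estimated from the walk's own trajectory. The cut at the second-best point, used in [5] for numerical safety, is not covered either. Without burn-in we have proved the exponential lower bound, but no matching upper bound. Finally, we do not know the critical walk length when exact isotropization is combined with a uniform initial point; it may be smaller than $n^2$.
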